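\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Analysis of Blind Signal Classification\\ Based on Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the analysis of Ma's blind signal classification
algorithm, which optimizes a classification gain over fractional
memberships and then rounds them at random. Ma's main theorem bounds
the probability that rounding disturbs the class statistics, and is
used to show that the optimality loss vanishes asymptotically. We show
by one midpoint inequality that every local optimum with finite gain is
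already integral. The probability and the rounding loss are then zero
for every sample number, and no concentration inequality is needed. For
all remaining solutions, we derive the exponential bound from scratch in
a few lines by Hoeffding's method, without martingales. In that case
the original statement needs a normalization of the signal, as we show
by a counterexample.
\end{abstract}

\section{Introduction}

Images, speech and video are made up of pieces with different
statistics. A coder that treats each kind of piece separately can
outperform a coder that uses a single model. The saving, known as the
\emph{classification gain} \cite{joshi}, can therefore serve as a score
for a proposed classification of the samples.

Ma \cite{ma09} turned this score into a classification algorithm based
on continuous relaxation and random rounding. The main theorem
\cite[Theorem 5.3]{ma09} states that, except with exponentially small
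probability, the rounded solution is \emph{typical}: its class sizes
and first two class moments are close to those of the relaxed solution.
The proof quotes the bounded differences form of the Azuma inequality,
which rests on a martingale argument \cite{mcdiarmid}. A continuity
lemma and a probabilistic existence argument then lead to the conclusion
that the optimality loss tends to zero.

Our approach looks at the objective function, which that proof does not
use. If a sample is split between two classes, a little of its weight
can be moved in either direction, and one of the two moves improves any
finite gain. At such an optimum there is consequently nothing to round.

The closest earlier result is in Ma's follow-up paper
\cite[Theorem 3.1]{ma10}. For two classes, it uses derivatives and the
KKT conditions to show that an optimal membership is $0$ or $1$ unless
the two weighted Gaussian densities tie at the sample. Fractional
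memberships at ties are retained there. Our argument excludes them, works
for any number of classes, and takes no derivatives.

In the clustering literature, the same criterion appears as the Gaussian
classification likelihood \cite{celeux} and as cross-entropy clustering
\cite{tabor}, and it is known to have degenerate optima \cite{blomer}.
The idea that concavity favors hard memberships is also well
established. See \cite{selim,bavaud} for K-means type costs, and
\cite{geiger} for information theoretic costs, including one that
contains the entropy of the class sizes. Our lemma is a strict form of
this idea for the classification gain. The exponential moment calculation
that we use for the remaining solutions is Hoeffding's \cite{hoeffding},
and we claim no novelty for it. Other routes to such bounds are surveyed
in \cite{mulzer}.

\emph{Our contribution:} For optima with finite gain, we replace the
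concentration, continuity and existence arguments by one elementary
lemma, and improve the bound of the main theorem to zero. For arbitrary
relaxed solutions, we give a short self-contained proof with the original
constants, after correcting one scale parameter that is wrong in
\cite{ma09} for signals far from the origin.

\emph{Organization of the paper:} Sections \ref{sec:model},
\ref{sec:gain} and \ref{sec:alg} recall the model, the gain and the
algorithm. Section \ref{sec:analysis} contains the proofs. Section
\ref{sec:examples} gives three examples, and Section \ref{sec:conclusion}
concludes.

\section{Signal Model}
\label{sec:model}

Real samples $x_1,\ldots,x_N$ are to be divided into $J\geq 2$ classes.
In \cite{ma09} they come from $J$ unknown memoryless Gaussian sources.
Here they may be any fixed numbers that are not all equal, and
probabilities refer only to the rounding. We write
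\begin{equation}
V=\max_n x_n-\min_n x_n,\qquad
U=\Big(\frac1N\sum_{n}x_n^2\Big)^{1/2}.
\end{equation}

A membership matrix $a=(a_{ni})$ of size $N\times J$ is \emph{feasible}
if its entries are nonnegative and each row sums to one. It is
\emph{integral}, or a \emph{classification scheme}, if in addition all
entries are $0$ or $1$. The weight, mean and variance of class $i$ are
\begin{equation}
p_i=\frac1N\sum_n a_{ni},\qquad
\mu_i=\frac{1}{Np_i}\sum_n a_{ni}x_n,\qquad
\sigma_i^2=\frac{1}{Np_i}\sum_n a_{ni}(x_n-\mu_i)^2 .
\end{equation}
An empty class ($p_i=0$) is left out of all products below, and we set
$\mu_i=x_1$ for it.

\section{Classification Gain}
\label{sec:gain}

The classification gain is $\sigma_x^2/F(a)$, where $\sigma_x^2$ is the
variance of the whole signal,
\begin{equation}
F(a)=2^{2H(p)}\prod_i v_i^{\,p_i},\qquad v_i=\sigma_i^2+\delta,
\end{equation}
and $H(p)=-\sum_i p_i\log_2p_i$. The gain of \cite{ma09} is the case
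$\delta=0$. We allow any fixed $\delta\geq0$, at no cost in the proofs.

The gain is finite exactly when $F(a)>0$. The high rate assumption under
which it is derived in \cite[Section 3]{ma09} forces all class variances
to be positive, so this is the case of interest for coding. The
optimization problems in \cite{ma09} do not impose this condition,
however. For $\delta=0$, a class consisting of one sample gives $F=0$.
All global minimizers are then \emph{degenerate}, meaning that $F=0$, and
the minimizers with finite gain are local ones. A variance floor
$\delta>0$ removes the degeneracy. Our analysis covers all of these
cases.

\section{Classification Algorithm}
\label{sec:alg}

The \emph{integer problem} is to minimize $F$ over integral matrices. The
\emph{relaxation} is to minimize $F$ over feasible matrices. The
algorithm of \cite{ma09} has two steps.
\begin{enumerate}
\item Solve the relaxation, and call the result $a^\ast$.
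\item Independently for each $n$, put sample $n$ in class $i$ with
probability $a^\ast_{ni}$. Return the resulting classification scheme
$A=(A_{ni})$.
\end{enumerate}

\section{Performance Analysis}
\label{sec:analysis}

We begin with the lemma that takes the place of the Azuma inequality.

\begin{lemma}
\label{lem:integral}
Every local minimizer $a$ of the relaxation with $F(a)>0$ is integral.
\end{lemma}

\begin{proof}
Otherwise some row has two positive entries. Add a small $t>0$ to the
first and subtract it from the second to get $a^+$, and do the opposite
to get $a^-$. Both matrices are feasible and have the same nonempty
classes as $a$. Their midpoint is $a$, and $p^+\neq p^-$.

Fix a nonempty class $i$ and put $w^\pm=p_i^\pm/(2p_i)$, so that
$w^++w^-=1$. A mean square deviation is smallest about the mean, so
\[
\sigma_i^2=\sum_{\pm}\frac{w^\pm}{Np_i^\pm}\sum_n a_{ni}^\pm(x_n-\mu_i)^2
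\;\geq\; w^+(\sigma_i^+)^2+w^-(\sigma_i^-)^2 .
\]
Adding $\delta$ and using the inequality of arithmetic and geometric
means gives $v_i\geq (v_i^+)^{w^+}(v_i^-)^{w^-}$. Raise this to the power
$2p_i$ and multiply over $i$. Since $2H(p)>H(p^+)+H(p^-)$ by strict
concavity of the entropy, and $F(a)>0$, we obtain
\begin{equation}
F(a)^2>F(a^+)\,F(a^-).
\end{equation}
Hence $F(a^+)<F(a)$ or $F(a^-)<F(a)$ for every small $t$, a
contradiction.
\end{proof}

Let $\mu_i^\ast$ denote the class means of $a^\ast$. The following
notion is that of \cite{ma09}.

\begin{definition}
The scheme $A$ is \emph{$(\epsilon_1,\epsilon_2,\epsilon_3)$-typical} if,
for every class $i$,
\begin{align}
\Big|\sum_n (A_{ni}-a_{ni}^\ast)\Big|&\leq\epsilon_1N, \label{eq:t1}\\
\Big|\sum_n (A_{ni}-a_{ni}^\ast)\,x_n\Big|&\leq\epsilon_2N, \label{eq:t2}\\
\Big|\sum_n (A_{ni}-a_{ni}^\ast)(x_n-\mu_i^\ast)^2\Big|&\leq\epsilon_3N.
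\label{eq:t3}
\end{align}
\end{definition}

Let $P_e$ be the probability that $A$ is not typical, and put
\begin{equation}
B(s)=2J\exp(-2\epsilon_1^2N)
+2J\exp\Big(\frac{-2\epsilon_2^2N}{s^2}\Big)
+2J\exp\Big(\frac{-2\epsilon_3^2N}{V^4}\Big).
\end{equation}
The bound stated in \cite[Theorem 5.3]{ma09} is $P_e\leq B(V)$.

\begin{theorem}
\label{thm:main}
Let $\epsilon_1,\epsilon_2,\epsilon_3>0$.
\begin{enumerate}
\item[(a)] If $a^\ast$ is a local or global minimizer with finite gain,
then $A=a^\ast$ and $P_e=0$.
\item[(b)] For every feasible $a^\ast$, we have $P_e\leq B(U)$. In
particular, $P_e\leq B(V)$ whenever $U\leq V$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:integral}, $a^\ast$ is integral, so rounding leaves
it unchanged.

(b) For $\theta\in[0,1]$, the function
$\phi_\theta(u)=\ln(1-\theta+\theta e^u)-\theta u$ satisfies
$\phi_\theta(0)=\phi_\theta'(0)=0$ and $\phi_\theta''=q(1-q)\leq1/4$,
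where $q=\theta e^u/(1-\theta+\theta e^u)$. Thus
$\phi_\theta(u)\leq u^2/8$. Let $D=\sum_n c_n(A_{ni}-a_{ni}^\ast)$, where
$\sum_nc_n^2\leq NC^2$. By independence,
\[
{\mathbb E}\,e^{\lambda D}
=\exp\Big(\sum_n\phi_{a_{ni}^\ast}(\lambda c_n)\Big)
\leq e^{\lambda^2NC^2/8}.
\]
Markov's inequality with $\lambda=\pm4\epsilon/C^2$ gives
${\mathbb P}(|D|>\epsilon N)\leq2e^{-2\epsilon^2N/C^2}$. The sums in
\eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} have this form with $C=1$,
$U$ and $V^2$ respectively, the last because $\mu_i^\ast$ lies between
the smallest and the largest sample. Adding the $3J$ bounds gives $B(U)$.
\end{proof}

\begin{remark}
The proof in \cite{ma09} takes $V$ as a bound on the effect of sample $n$
on the sum in \eqref{eq:t2}. That effect is $|x_n|$, so the proof tacitly
assumes $|x_n|\leq V$ for all $n$. This implies $U\leq V$, and part (b)
alone then gives the original bound exactly. The assumption is only a
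normalization. Subtracting $x_1$ from every sample achieves it, and
changes none of $F$, $V$, the algorithm, \eqref{eq:t1} and \eqref{eq:t3}.
Hence $P_e\leq B(V)$ holds for every signal and every feasible $a^\ast$
if \eqref{eq:t2} is written with $x_n-x_1$ in place of $x_n$. Without a
normalization it can fail, as Example \ref{ex:counter} shows.
\end{remark}

The consequences drawn in \cite{ma09} follow at once.

\begin{corollary}
Fix $J,\epsilon_1,\epsilon_2,\epsilon_3$, and let $N\to\infty$ with
$\max_n|x_n|=o(N^{1/4})$. Then $P_e\to0$. In particular, a typical scheme
exists for all large $N$.
\end{corollary}

\begin{proof}
Both $U^2$ and $V^4$ are $o(N)$, so $B(U)\to0$.
\end{proof}

The growth condition holds almost surely for $J$ fixed Gaussian sources,
for which $\max_n|x_n|=O(\sqrt{\log N})$. The statement about the
optimality loss needs neither this condition nor part (b).

\begin{corollary}
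For every $N$ and every $\delta\geq0$, the relaxation and the integer
problem have the same minimum value. For $\delta>0$ they have the same
global minimizers.
\end{corollary}

\begin{proof}
For $\delta=0$ both minima are zero, by Section \ref{sec:gain}. For
$\delta>0$ we have $\delta\leq v_i\leq\delta+V^2$, so $v_i^{\,p_i}\to1$
as $p_i\to0$. Thus $F$ is positive and continuous on the compact feasible
set. It attains its minimum, and every minimizer is integral by Lemma
\ref{lem:integral}.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

The following examples show the scope of the two parts of Theorem
\ref{thm:main}. They are not used in the proofs. All have $\delta=0$.

\begin{example}[Local minimizers with finite gain exist]
Let $J=2$ and $x=(-1,1,9,11)$, with classes $\{-1,1\}$ and $\{9,11\}$.
Both classes have weight $1/2$ and variance $1$, so $F=4$. Near this
point $F$ is smooth, and
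\[
\frac{\partial (N\ln F)}{\partial a_{ni}}
=\ln\sigma_i^2-2\ln p_i+\frac{(x_n-\mu_i)^2}{\sigma_i^2}-3 .
\]
Moving weight of any sample to the other class increases $N\ln F$ at a
rate of at least $81-1$. The scheme is therefore a strict local
minimizer of the relaxation.
\end{example}

\begin{example}[The normalization cannot be dropped]
\label{ex:counter}
Let $J=2$ and $N\geq2$, and take any signal with $V=1$ and $x_1>2N$. Let
the first row of $a^\ast$ be $(\frac12,\frac12)$ and all other rows be
$(0,1)$. Class $1$ has variance zero, so $a^\ast$ is a global minimizer.
Take $\epsilon_1=\epsilon_2=\epsilon_3=1$. The left side of \eqref{eq:t2}
always equals $x_1/2>N$. Thus $P_e=1$, whereas $B(V)=12e^{-2N}<1$.
\end{example}

\begin{example}[Degenerate solutions require a tail estimate]
Let $J=3$. Let the first row of $a^\ast$ be $(1,0,0)$ and all other rows
be $(0,\frac12,\frac12)$. This is again a global minimizer, and the size
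$S$ of the second rounded class is binomial with parameters $N-1$ and
$1/2$. As $\epsilon_2,\epsilon_3\to\infty$, the theorem becomes
\[
{\mathbb P}\big(|S-(N-1)/2|>\epsilon_1N\big)\leq6\exp(-2\epsilon_1^2N).
\]
So any proof that covers degenerate solutions also proves a Chernoff
bound. This is why part (b) keeps an exponential estimate.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The relaxation in Ma's algorithm is exact for every sample number. A
midpoint inequality shows that each local optimum with finite gain is a
classification scheme, which rounding returns unchanged. Probability is
needed only for degenerate or non-optimal solutions, and for those a
direct calculation with Bernoulli variables gives the exponential bound.

\end{document}
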